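# Memory Determines the Order of Convergence in Certified Unlearning

Claude

*Autonomous unpublished manuscript*

## Abstract

How accurately can a model be unlearned in $K$ passes over the retained data? We answer this question for regularized logistic and exponential regression, among all randomized algorithms and without an oracle model. Suppose that a small fraction $\gamma$ of the data is removed, that about $d^r$ bits of statistics were collected in passes during training, and that the working memory is about $d^p$ bits. We prove that the optimal error is $\gamma^{E_K+o(1)}$, where

$$E_0=r,\qquad E_{K+1}=pE_K+\max\{r-p,0\}.$$

The exponent stays the same until one of the two budgets grows by almost a full factor of $d$. In particular, no algorithm with $d^{2.99}$ bits has a higher order of convergence per pass than Newton's method. Statistics computed by unrestricted preprocessing gain less in the exponent than two additional passes. The proof embeds a chain of random tensors in the retrained model and uses a transport inequality to show that each pass reveals only one link.

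## 1 Introduction

### 1.1 Certified Unlearning and Data Passes

Let $x_F^\star\in\mathbb R^d$ be the model trained on a dataset $A_N$ of $N$ points. A request removes at most $m=\gamma N$ of them and leaves the retain set $A_n$. Retraining would give the model $x_f^\star$.

Doikov and Koloskova [1] ask for an output $\hat x$ with two properties. The first is *$(q,\delta)$-unlearning*. If $\hat x^\star$ denotes the output of the same procedure on the model $x_f^\star$, the dataset $A_n$ and an empty request, then every measurable set $X$ must satisfy

$$\mathbb P(\hat x\in X)\le e^q\,\mathbb P(\hat x^\star\in X)+\delta,\qquad \mathbb P(\hat x^\star\in X)\le e^q\,\mathbb P(\hat x\in X)+\delta. \tag{1}$$

The second is accuracy:

$$\mathbb E\|\hat x-x_f^\star\|\le\epsilon. \tag{2}$$

They measure cost in passes over $A_n$, and they obtain a much better bound for a regularized Newton method than for the gradient method.

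This compares two upper bounds. It leaves open whether the Hessian is needed, and whether its memory could be put to better use. Oracle lower bounds do not settle either question, because an unlearning algorithm has more than an oracle. It reads the data points themselves and can compute any sketch of them. It knows the exact solution of a nearby problem. It can also prepare for the request during training.

We allow all of this and restrict only the number of bits that the algorithm keeps.

### 1.2 Contributions

For integers $r,p\ge1$, define

$$E_K:=r\,p^K+(r-p)_+\,(1+p+\dots+p^{K-1}). \tag{3}$$

- We give a certified algorithm with error exponent $E_K$ that stores $\tilde O(d^r)$ bits and works with $\tilde O(d^p)$ bits (Theorem 3.1).
- Our main result is a matching lower bound (Theorem 4.1). It holds for every algorithm that collects $d^{r+1-\eta}$ bits of statistics in a pass and works with $d^{p+1-\eta}$ bits, for any fixed $\eta>0$. It applies even when a single point is removed from a well-conditioned problem.
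- For $p\ge2$, we determine the number of passes needed for accuracy $\epsilon$ up to an absolute additive constant, even when the statistics are an arbitrary function of the dataset (Corollary 4.5).

The first four cases show that several familiar methods have the optimal exponent.

| Statistics | Working memory | Optimal exponent | Attained by |
|---|---|---|---|
| $d$ | $d$ | $1$ | returning $x_F^\star$ |
| $d^2$ | $d$ | $K+2$ | reusing a stored Hessian, as in [5] |
| $d$ | $d^2$ | $2^K$ | Newton's method, as in [1] |
| $d^2$ | $d^2$ | $2^{K+1}$ | the update of [2, 3], then Newton's method |

The results concern small deletions at a fixed regularization level. They require $N\ge d^C$ and $K\le c\ln d$, and the data are read in their stored order. We do not study the global phase of [1], in which the two models are far apart.

The closest classical results bound the order of iterations that use a prescribed number of derivatives [6, 7]. In the same spirit, Arjevani, Shamir and Shiff [8] prove a $\log\log(1/\epsilon)$ lower bound for deterministic methods with a second-order oracle. These results fix the kind of information that is collected, whereas we fix only its size.

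Memory lower bounds for linear regression [9, 10] and first-order optimization [11] concern memory up to about $d^2$. Larger space bounds are known for unregularized logistic regression in one pass [12] and for linear programming in several passes [13]. In unlearning, storage has been studied when the retained data cannot be read again [14, 15, 16]. To our knowledge, no earlier result bounds the order of convergence of arbitrary algorithms by their memory.

### 1.3 Notation

We write $\|\cdot\|$ for the Euclidean norm, $\mathbf e_\iota$ for basis vectors, $[k]=\{1,\dots,k\}$ and $t_+=\max\{t,0\}$. The Taylor polynomial of degree $l$ of a map $G$ at $x$ is $\mathcal T_l[G;x]$. Relative entropy $\mathrm{KL}$ and mutual information $\mathsf I$ are measured in nats.

The constants $c,C$, and those in $O(\cdot)$, depend only on the loss, the regularization coefficient $\mu$, and $r,p,\eta$. They may change from line to line.

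## 2 Optimization Problem

The data are vectors $a$ with $\|a\|\le1$, with the labels absorbed in their signs. For a fixed $\mu>0$ and $\psi(x)=\frac\mu2\|x\|^2$, let

$$F(x)=\frac1N\sum_{a\in A_N}\ell(\langle a,x\rangle),\qquad f(x)=\frac1n\sum_{a\in A_n}\ell(\langle a,x\rangle).$$

The models $x_F^\star$ and $x_f^\star$ minimize $F_\psi=F+\psi$ and $f_\psi=f+\psi$. This is the linear model of [1], with the Euclidean norm.

### 2.1 Examples and Assumptions

**Assumption 2.1.** The loss $\ell:\mathbb R\to\mathbb R$ is convex and real analytic, it is not a polynomial, and $\ell'(0)\neq0$.

**Example 1.** The logistic loss $\ln(1+e^t)$ and the exponential loss $e^t$ satisfy Assumption 2.1. The quadratic loss has to be excluded, since its Hessian and gradient determine $x_f^\star$.

### 2.2 Unlearning Schemes

A *pass with $S$ bits of memory* reads the data points in their stored order and maintains an $S$-bit string. After each point, the string is replaced by an arbitrary measurable function of the old string, the point, the current time and the read-only inputs. The string is carried over to the next pass.

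A *scheme* has two stages. Both have read-only access to the exact vector $x_F^\star$ and to a shared random seed.

1. Before the request, the scheme stores statistics of $A_N$. We call them *streamed statistics of cost $W$* if they are the final string of a sequence of passes over $A_N$, with the number of passes times the memory at most $W$. We call them *arbitrary statistics of cost $W$* if they are any measurable $W$-bit function of $A_N$ and the seed.
2. The scheme receives the positions and values of at most $m$ removed points, where $m\ge1$. It makes $K\ge0$ passes over $A_n$ with $S$ bits of memory, with the request and the statistics as further read-only inputs. Its output $\hat x$ is any measurable function of the final string and the read-only inputs.

Computation is free. A method that uses the data only through sums $\sum_a\varphi(a)$ of finite precision, for adaptively chosen maps $\varphi$, is a scheme for which the order of the data is irrelevant. Gradient, quasi-Newton, Newton and tensor methods are of this kind.

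## 3 Algorithm

The algorithm stores the derivatives of $F$ up to order $r$. In each pass it collects the derivatives of $f$ up to order $p$, and uses them to correct the stored approximation. For $r=2$, its initial step is essentially the Newton update of [2, 3]. Higher-order expansions for data removal appear in [4].

Put $s=(r-p)_+$. For sufficiently large constants $C_0,C_1$, define the radii

$$\varepsilon_0=C_1\gamma^r,\qquad \varepsilon_{t+1}=C_1\gamma^s\varepsilon_t^{\,p}. \tag{4}$$

> **Algorithm 1: Certified Unlearning of Order $(r,p)$**
>
> **Store:** $\nabla^iF(x_F^\star)$ for $1\le i\le r$.
>
> 1. Subtract the contribution of the removed points and form $G=\mathcal T_{r-1}[\nabla f;x_F^\star]$.
> 2. Let $x_0$ minimize $\|G(x)+\mu x\|$ over $\|x-x_F^\star\|\le C_0\gamma$.
> 3. For $t=0,\dots,K-1$, collect $\nabla^if(x_t)$ for $1\le i\le p$ in one pass. Let $x_{t+1}$ minimize
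> $$\bigl\|G(x)+\mathcal T_{p-1}[\nabla f-G;x_t](x)+\mu x\bigr\|\quad\text{over }\|x-x_t\|\le\varepsilon_t.$$
> 4. Return $\hat x=x_K+\xi$, where $\xi\sim\mathcal N(0,\sigma^2I)$.

If the request is empty, or if $r=p=1$, we skip steps 1–3 and take the input model as $x_K$. The noise level $\sigma$ is fixed in advance.

### 3.1 Certified Unlearning Guarantee

**Theorem 3.1.** Let $\gamma\le c$ and $q,\delta\in(0,1)$. Algorithm 1 can be implemented with streamed statistics of cost $W=O(d^rE_K\ln(Nd))$ and memory $S=O(d^pE_K\ln(Nd))$, so that

$$\|x_K-x_f^\star\|\le\varepsilon:=(C\gamma)^{E_K}.$$

With $\sigma=\frac\varepsilon q\max\{1,2\sqrt{2\ln(2/\delta)}\}$, it satisfies (1), and it satisfies (2) with $\epsilon=\sqrt{\varepsilon^2+\sigma^2d}$.

The regularized Newton method of [1], run in the Euclidean norm, has the same exponent as the case $(r,p)=(1,2)$. Its regularization changes the Hessian by $O(\|x_t-x_f^\star\|)$, which preserves quadratic convergence.

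## 4 Lower Bound

**Theorem 4.1.** Fix integers $r,p\ge1$ and $\eta\in(0,1)$. There are constants $c,C>0$ with the following property. Suppose that

$$d\ge C,\quad N\ge d^C,\quad K\le c\ln d,\quad W\le d^{\,r+1-\eta},\quad S\le d^{\,p+1-\eta}.$$

**(a)** For every $K$-pass scheme with streamed statistics of cost $W$ and memory $S$, there are a dataset and a request such that, with probability at least $1/3$,

$$\|\hat x-x_f^\star\|\ge\gamma^{E_K}\,d^{-C(E_K+K)}. \tag{5}$$

**(b)** For arbitrary statistics of cost $W$, the same holds with $E_K$ replaced by
$$\bar E_K:=(r+1)(1+p+\dots+p^K).$$

For $p\ge2$ we have $\bar E_K<4rp^K\le E_{K+2}$. Thus unrestricted preprocessing gains less in the exponent than two passes. We do not know whether (a) itself holds for arbitrary statistics.

The theorem does not assume (1), but it also limits the noise that certification needs. Suppose that $\hat x^\star\sim\mathcal N(x_f^\star,\sigma^2I)$ and that (1) holds with $q\le1$ and $\delta\le0.1$. Then

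$$\mathbb P\bigl(\|\hat x-x_f^\star\|\ge4\sigma\sqrt d\bigr)\le e/16+0.1<1/3.$$

So $4\sigma\sqrt d$ must exceed the right-hand side of (5).

The proof has two parts: a communication problem, and a dataset that encodes it.

### 4.1 Chains of Random Tensors

Fix integers $k\ge1$, $s\ge0$ and $0\le p_0\le p$ with $1\le s+p_0\le r+1$. Put $L=K+1$, and $p_t=p$ for $t\ge1$. For a tuple $y=(y^1,\dots,y^l)$ of vectors in $\mathbb R^k$, write

$$|y|=\max_i\|y^i\|,\qquad \phi(y)=y^1\otimes\dots\otimes y^l.$$

For the empty tuple, $|y|=0$ and $\phi(y)=1$.

A *table of level $t$* is a matrix $T\in\mathbb R^{pk\times k^{p_{t-1}}}$. It maps a $p_{t-1}$-tuple $y$ to the $p$-tuple $T\phi(y)$. Let $P_t$ be the law of such a matrix with independent $\mathcal N(0,1/k)$ entries, conditioned on

$$\sup_{|y|\le1}|T\phi(y)|\le\kappa. \tag{6}$$

We choose $\kappa=\kappa(p)\ge1$ so that (6) has probability at least $1/2$. This is possible because the norm of a multilinear form in at most $p+1$ unit vectors is at most twice its maximum over $\frac1{2p+2}$-nets. These nets contain $e^{O(k)}$ tuples, and each value is $\mathcal N(0,1/k)$.

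Under (6), all entries of $T$ are at most $\kappa$ in absolute value. By telescoping over the factors, $y\mapsto T\phi(y)$ is $\Lambda$-Lipschitz on $\{|y|\le3\}$, where $\Lambda:=\kappa p3^p$.

**The game.** Player $t\in[L]$ holds $T_t=(T_t^j)_{j\in[k]^s}$. All tables are independent, and $T_t^j\sim P_t$.

1. A $W'$-bit string $Z$, a function of all the tables, is announced.
2. An independent uniform pair $(j,i)\in[k]^s\times[k]^{p_0}$ is announced. It defines the *chain*
$$Y_0=(\mathbf e_{i_1},\dots,\mathbf e_{i_{p_0}}),\qquad Y_t=T_t^j\phi(Y_{t-1}).$$
3. In each of $K$ rounds, the players speak in the order $L,L-1,\dots,1$. Each announces $S$ bits, computed from the player's own tables and all earlier announcements.
4. A guess $\hat Y$ for $Y_L$ is computed from the announcements.

We call the chain *bounded* if $|Y_t|\le2$ for all $t$.

**Lemma 4.2.** Let $J=0$ if $Z$ is the transcript of a deterministic protocol among the players, and let $J=W'$ otherwise. Put

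$$\omega=\sqrt{\frac J{k^s}}+\sqrt{\frac{W'}{k^{s+p_0+1}}}+\sqrt{\frac{L^2S}{k^{p+1}}}+\frac1{\sqrt k}.$$

For every deterministic strategy, with probability at least $\frac12-C\Lambda^L\omega$, the chain is bounded and $|\hat Y-Y_L|>\frac12$.

The induction over rounds follows the pointer-chasing argument of Nisan and Wigderson [17], and the treatment of $Z$ uses the standard direct-sum idea of playing many instances at once. Our pointers are dense vectors, and we track their laws in Wasserstein distance. This is what makes all $k^{p+1}$ entries of a table count against the memory.

### 4.2 The Hard Dataset

Set $k=\lfloor(d-1)/(s+p(L+1))\rfloor$. We use one intercept coordinate $\circ$, then $s$ *gate* blocks, and then *layers* $t=0,\dots,L$, where layer $t$ has $p_t$ blocks. Each block has $k$ coordinates, and any remaining coordinates are unused. We write $x_{(t)}$ for the part of $x$ in layer $t$.

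Every data point has the form $a=\beta(\mathbf e_\circ+v)$ with $v\perp\mathbf e_\circ$. Let $b$ be the unique solution of

$$\mu b+\beta^2\ell'(b)=0. \tag{7}$$

Then $b\ne0$, and $b\to0$ as $\beta\to0$. By Assumption 2.1, each derivative of $\ell$ has isolated zeros. We can therefore fix a constant $0<\beta\le(1+\kappa^2+s+p)^{-1/2}$ for which $\ell^{(s+p_0+1)}(b)$ and $\ell^{(s+p+1)}(b)$ are nonzero.

Put $Q=d^{s+p+2}$, $R=\lfloor N/Q^5\rfloor$ and $m_0=\min\{m,R\}$. The vectors $v$ are of three kinds.

**Links.** Consider an entry $w=T_t^j[o,\alpha]$. Its row $o$ is a coordinate of layer $t$. The index $j$ selects one coordinate in each gate block, and $\alpha$ selects one in each block of layer $t-1$. Call these $D=s+p_{t-1}\ge1$ coordinates $\iota_1,\dots,\iota_D$. For each sign vector $\tau\in\{\pm1\}^{D+1}$ with $\tau_0\tau_1\cdots\tau_D=1$, include $R$ copies of

$$v=\tau_0\,w\,\mathbf e_o+\sum_{l=1}^D\tau_l\,\mathbf e_{\iota_l}.$$

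These signs implement polarization, which is also used to multiply numbers with smooth neurons [18].

**Triggers.** For each pair $(j,i)$, let $v_{j,i}$ be the sum of the basis vectors selected by $j$ in the gate blocks and by $i$ in layer $0$. Include $m_0$ copies each of $v_{j,i}$ and $-v_{j,i}$.

**Padding.** Fill the dataset up to size $N$ with $v=0$.

The links are stored in the order of levels $L,\dots,1$, followed by the triggers and the padding. For large $d$, there are at most $QR$ links and triggers. All points have norm at most one. *Request $(j,i)$* removes the $m_0$ triggers with $v=v_{j,i}$.

**Lemma 4.3.** Let $d\ge C$, $N\ge Q^5$ and $\Lambda^L\le d$, and put

$$E=(s+p_0)p^K+s(1+p+\dots+p^{K-1}).$$

Then $x_F^\star=(b/\beta)\mathbf e_\circ$, whatever the tables are. There is also a number $\rho$, independent of the tables and the request, such that $|\rho|\ge\gamma^Ed^{-C(E+K)}$ and

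$$\Bigl|\frac\beta\rho\,(x_f^\star)_{(L)}-Y_L\Bigr|\le\frac14$$

for every request whose chain is bounded.

So the trained model says nothing about the tables, while the retrained model contains the end of the chain.

### 4.3 Optimal Complexity

In both corollaries we fix $q,\delta,\vartheta,\vartheta'\in(0,1)$ and take budgets $W=d^{r+\vartheta}$ and $S=d^{p+\vartheta'}$. We let $d\to\infty$ with $\ln N=d^{o(1)}$.

**Corollary 4.4.** Fix $K$, and suppose that $\ln(1/\gamma)/\ln d\to\infty$. Among $K$-pass schemes with streamed statistics that satisfy (1), the optimal worst-case accuracy in (2) is

$$\boxed{\epsilon^\star=\gamma^{E_K+o(1)}}$$

The next statement also covers datasets of polynomial size.

**Corollary 4.5.** Let $p\ge2$ and $\gamma\le d^{-C'}$ for a sufficiently large constant $C'$. Let $\epsilon=\gamma^{A}$ with $r\le A\le d^{o(1)}$. For large $d$, with either streamed or arbitrary statistics, the least number of passes $K^\star$ that guarantees (1) and (2) satisfies

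$$\log_p\frac Ar-3\;\le\;K^\star\;\le\;\log_p\frac Ar+2.$$

Working memory therefore sets the base of the logarithm in the $\log\log(1/\epsilon)$ rate. Stored statistics of any fixed polynomial size save only a constant number of passes.

## A Proofs

We use two known facts besides the basic rules of information theory.

**Proposition A.1** (Talagrand [19]). Let $\Gamma=\mathcal N(0,I/k)$ in any dimension. Every law $\nu$ has a coupling $(X,X')$ with $\Gamma$ such that $\mathbb E\|X-X'\|^2\le\frac2k\mathrm{KL}(\nu\|\Gamma)$.

**Proposition A.2** (Gaussian mechanism; see the proof of [1, Theorem 3.3]). If $\|x-x'\|\le\varepsilon$ and $\sigma$ is as in Theorem 3.1, then the laws $\mathcal N(x,\sigma^2I)$ and $\mathcal N(x',\sigma^2I)$ satisfy (1).

### A.1 Proof of Theorem 3.1

Strong convexity gives $\|x_F^\star\|\le|\ell'(0)|/\mu$. Within distance one of $x_F^\star$, the derivatives of $f$ of orders up to $\max\{r,p\}+1$ therefore have operator norm $O(1)$. Also $\|\nabla f(x_F^\star)-\nabla F(x_F^\star)\|=O(\gamma)$, so $\|x_F^\star-x_f^\star\|\le C_0\gamma$. This settles the error bound for $r=p=1$, and we exclude that case below.

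Since $p\ge2$ or $s\ge1$, recursion (4) gives $C_1\varepsilon_{t+1}\le(C_1^2\gamma)^s(C_1\varepsilon_t)^p$. By induction,

$$\gamma^{E_t}\le\varepsilon_t\le C_1\varepsilon_t\le(C_1^2\gamma)^{E_t}. \tag{8}$$

We show that $\|x_t-x_f^\star\|\le\varepsilon_t$, using the following observation. Suppose that a ball contains $x_f^\star$ and that a map $\mathcal M$ is within $\Delta$ of $\nabla f_\psi$ on that ball. A minimizer $x$ of $\|\mathcal M\|$ over the ball has $\|\mathcal M(x)\|\le\|\mathcal M(x_f^\star)\|\le\Delta$. Hence $\|\nabla f_\psi(x)\|\le2\Delta$ and $\|x-x_f^\star\|\le2\Delta/\mu$.

In step 2, Taylor's theorem gives $\Delta=O(\gamma^r)$.

In step 3, the ball contains $x_f^\star$ by induction, and it lies within distance $C_0\gamma+2\varepsilon_t$ of $x_F^\star$. For small $\gamma$ this distance is at most one. If $s\ge1$, it is at most $3C_0\gamma$, because then $E_t\ge2$. The derivatives of $\nabla f-G$ of orders below $r$ vanish at $x_F^\star$. Its $p$-th derivative is therefore $O(\gamma^s)$ on the ball, and $\Delta=O(\gamma^s\varepsilon_t^p)$. These implied constants do not depend on $C_1$, so a large $C_1$ completes the induction.

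To bound the memory, round the entries of each summand $\ell^{(i)}(\langle a,x\rangle)a^{\otimes i}$, and of each iterate, to multiples of $\gamma^{E_K}d^{-\max\{r,p\}}$. This changes every model $\mathcal M$ and every iterate by $O(\gamma^{E_K})$. By (8), the change is absorbed in the bounds above. Each counter needs $O(E_K\ln(Nd))$ bits, since $\gamma\ge1/N$. The stored tensors take one pass to compute.

Proposition A.2 gives (1). Finally, $\mathbb E\|\hat x-x_f^\star\|^2\le\varepsilon^2+\sigma^2d$ gives (2). ∎

### A.2 Proof of Lemma 4.2

Let $\mathcal Y$ be the set of $p$-tuples with $|y|\le2$, and let $\Phi_T(y)$ be the blockwise projection of $T\phi(y)$ onto $\mathcal Y$. Write $\operatorname{dist}$ for the 1-Wasserstein distance with respect to $|\cdot|$. Let $\mathsf U$ be the law of $p$ independent uniform unit vectors. For a law $\nu$ on tables, let $\nu[y]$ be the law of $\Phi_T(y)$ when $T\sim\nu$.

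**Step 1: a transport bound.** Let $\nu$ be a law on tables of level $t$, and put $l=p_{t-1}$. Let $y$ be a random $l$-tuple of unit vectors with $\mathbb E\,\phi(y)\phi(y)^\top=k^{-l}I$. Both $Y_0$ and $y\sim\mathsf U$ have this property. We claim that

$$\mathbb E_y\operatorname{dist}(\nu[y],\mathsf U)\le\sqrt{\frac{2\,\mathrm{KL}(\nu\|P_t)}{k^{l+1}}}+\frac C{\sqrt k}. \tag{9}$$

Let $\Gamma$ be the unconditioned Gaussian law. Then $\mathrm{KL}(\nu\|\Gamma)\le\mathrm{KL}(\nu\|P_t)+\ln2$. Couple $T\sim\nu$ and $T'\sim\Gamma$ by Proposition A.1, independently of $y$. This gives

$$\mathbb E|(T-T')\phi(y)|^2\le k^{-l}\,\mathbb E\|T-T'\|_F^2\le\frac{2\,\mathrm{KL}(\nu\|P_t)+2\ln2}{k^{l+1}}.$$

For each fixed $y$, the blocks of $T'\phi(y)$ are independent $\mathcal N(0,I/k)$ vectors. Normalizing them gives a tuple $u\sim\mathsf U$. The inequality $(\|z\|-1)^2\le(\|z\|^2-1)^2$ shows that $\mathbb E|T'\phi(y)-u|^2\le2p/k$. Projection onto $\mathcal Y$ does not increase the distance to $u$, so (9) follows.

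**Step 2: the potential.** Let $g=k^s$. Run the strategy for all $g$ values of $j$, with the same tables and the same $Z$ and $i$. Let $\Pi_t$ collect the messages of the first $t$ rounds of all these runs. Define the projected chains by $\tilde Y_0^j=Y_0$ and $\tilde Y_t^j=\Phi_{T_t^j}(\tilde Y_{t-1}^j)$. Set

$$\mathcal F_t=\bigl(i,Z,\Pi_{t-1},(T_u)_{u\ne t}\bigr),\qquad w_t=\frac1g\sum_j\mathbb E\operatorname{dist}\bigl(\mathrm{Law}(\tilde Y_t^j\mid\mathcal F_t),\mathsf U\bigr).$$

We will prove

$$w_1\le C\omega,\qquad w_{t+1}\le\Lambda w_t+C\omega\quad(1\le t<L). \tag{10}$$

For the first bound, let $\nu_j$ be the law of $T_1^j$ given $Z$ and $(T_u)_{u\neq1}$. The index $i$ is independent of the tables and of $Z$. Since the tables are independent,

$$\sum_j\mathbb E\,\mathrm{KL}(\nu_j\|P_1)\le\mathsf I\bigl(T_1;Z\mid(T_u)_{u\ne1}\bigr)\le W'.$$

Now (9) with $y=Y_0$, together with Jensen's inequality, gives $w_1\le C\omega$.

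**Step 3: information in the middle of a round.** Fix $1\le t<L$. Let $\mathcal G$ consist of $i$, $Z$, $\Pi_{t-1}$, the tables $(T_u)_{u\ne t,t+1}$, and the messages of players $L,\dots,t+1$ in round $t$ of all runs. The speaking order implies two facts:

- $(\mathcal G,T_{t+1})$ is a function of $\mathcal F_t$.
- $\mathcal F_{t+1}$ and all the $\tilde Y_t^j$ are functions of $(\mathcal G,T_t)$.

Moreover,

$$\mathsf I(T_{t+1};\mathcal G)\le W'+gL^2S,\qquad \mathsf I(T_{t+1};T_t\mid\mathcal G)\le J. \tag{11}$$

The first bound counts the announced bits, since $T_{t+1}$ is independent of $i$ and of the other tables.

For the second, first condition on $i$ and $(T_u)_{u\ne t,t+1}$. At this point $T_t$ and $T_{t+1}$ are independent. Conditioning on $Z$ raises their mutual information by at most $W'$. Each subsequent message is a function of the current conditioning $\mathcal C$ and at most one of $T_t,T_{t+1}$. If a message $M$ is a function of $(\mathcal C,T_t)$, then

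$$\mathsf I(T_t;T_{t+1}\mid\mathcal C,M)\le\mathsf I(T_t,M;T_{t+1}\mid\mathcal C)=\mathsf I(T_t;T_{t+1}\mid\mathcal C),$$

and the other case is symmetric. If $Z$ is itself a transcript, this argument applies to its messages too, and the mutual information stays zero.

Order the indices $j$, and define

$$\mathcal G_j=\bigl(\mathcal G,(T_{t+1}^{j'})_{j'<j}\bigr),\qquad \nu_j=\mathrm{Law}(T_{t+1}^j\mid\mathcal G_j),\qquad \nu_j'=\mathrm{Law}(T_{t+1}^j\mid\mathcal G_j,T_t).$$

By the chain rule, (11) becomes

$$\sum_j\mathbb E\,\mathrm{KL}(\nu_j\|P_{t+1})\le W'+gL^2S,\qquad\sum_j\mathbb E\,\mathrm{KL}(\nu_j'\|\nu_j)\le J. \tag{12}$$

**Step 4: the induction.** Given $(\mathcal G_j,T_t)$, the law of $\tilde Y_{t+1}^j$ is $\nu_j'[\tilde Y_t^j]$. Put $\varphi_j(y)=\operatorname{dist}(\nu_j[y],\mathsf U)$. The distance to $\mathsf U$ is convex in the law, and $\mathcal Y$ has diameter $4$. Hence

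$$w_{t+1}\le\frac1g\sum_j\mathbb E\operatorname{dist}(\nu_j'[\tilde Y_t^j],\mathsf U)\le\frac1g\sum_j\Bigl(4\,\mathbb E\,\mathrm{TV}(\nu_j',\nu_j)+\mathbb E\,\varphi_j(\tilde Y_t^j)\Bigr).$$

By Pinsker's inequality and (12), the total variation terms contribute $O(\sqrt{J/g})$.

The function $\varphi_j$ is determined by $\mathcal F_t$. It is $\Lambda$-Lipschitz, because $\nu_j$ is supported on tables that satisfy (6). Conditioning on $\mathcal F_t$ therefore gives

$$\frac1g\sum_j\mathbb E\,\varphi_j(\tilde Y_t^j)\le\Lambda w_t+\frac1g\sum_j\mathbb E\int\varphi_j\,d\mathsf U\le\Lambda w_t+\sqrt{\frac{2(W'/g+L^2S)}{k^{p+1}}}+\frac C{\sqrt k},$$

where the last step uses (9) and (12). Since $p_0\le p$, this proves (10). It follows that $\sum_{t\le L}w_t\le C\Lambda^L\omega$.

**Step 5: the guess.** Now let $j$ be uniform. The function $(|y|-1)_+$ is 1-Lipschitz and vanishes on the support of $\mathsf U$, so $\mathbb P(|\tilde Y_t^j|=2)\le w_t$. If none of these events occurs, then no projection is active, and the true chain is bounded and equal to the projected one.

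The guess $\hat Y$ in run $j$ is determined by $\mathcal F_L$. The function

$$\chi(y)=\min\{1,(2|y-\hat Y|-1)_+\}$$

is 2-Lipschitz and vanishes when $|y-\hat Y|\le\frac12$. For a tuple $u$ of unit vectors, one of $u$ and $-u$ is at distance at least one from $\hat Y$. So $\int\chi\,d\mathsf U\ge\frac12$, and

$$\mathbb P\bigl(|\tilde Y_L^j-\hat Y|>\tfrac12\bigr)\ge\tfrac12-2w_L.$$

Subtracting $\sum_tw_t$ completes the proof. ∎

### A.3 Proof of Lemma 4.3

The links of each table entry sum to zero, and so do the triggers. At $x=(b/\beta)\mathbf e_\circ$, every point has $\langle a,x\rangle=b$. By (7), $\nabla F_\psi(x)=0$, which identifies $x_F^\star$.

Fix a request $(j,i)$. Put $n=N-m_0$ and

$$h=\beta(x_f^\star-x_F^\star),\qquad\theta=\frac Rn,\qquad\rho_0=-\frac{b\,m_0}n.$$

Then $\frac12Q^{-5}\le\theta\le2Q^{-5}$ and $c\gamma Q^{-5}\le|\rho_0|\le C\theta$.

**Step 1: the gates and layer zero.** The retained vectors $v$ sum to $-m_0v_{j,i}$. Hence $\nabla f_\psi(x_F^\star)=-\beta\ell'(b)\frac{m_0}nv_{j,i}$, and strong convexity gives $\|h\|=O(|\rho_0|)$. For each coordinate $\iota\ne\circ$, the optimality condition for $x_f^\star$ reads

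$$h_\iota=-\frac{\beta^2}{\mu n}\sum_{v\text{ retained}}\ell'\bigl(b+h_\circ+\langle v,h\rangle\bigr)\,v_\iota. \tag{13}$$

At most $QR$ terms are nonzero, and each value of $\ell'$ is $\ell'(b)+O(|\rho_0|)$. Therefore

$$h_\iota=\rho_0\bigl((v_{j,i})_\iota+O(Q\theta)\bigr). \tag{14}$$

For $j'\in[k]^s$, let $z_{j'}$ be the product of the $s$ gate coordinates of $h$ selected by $j'$. By (14),

$$z_{j'}=\rho_0^s\bigl(\mathbf 1\{j'=j\}+O(Q\theta)\bigr). \tag{15}$$

**Step 2: the links of one entry.** Take a table entry $w$ with coordinates $o,\iota_1,\dots,\iota_D$. Put $\zeta_0=wh_o$ and $\zeta_l=h_{\iota_l}$ for $l\ge1$, and define

$$V_l=\sum_{\tau_0\cdots\tau_D=1}\tau_l\,\ell'\bigl(b+h_\circ+\langle\tau,\zeta\rangle\bigr).$$

This entry contributes $RwV_0$ to the sum in (13) at the coordinate $o$, and $RV_l$ at the coordinate $\iota_l$.

Replacing $\zeta_l$ by zero changes $V_l$ by $O(|\zeta_l|)$. The other $D$ signs are free, and $\tau_l$ is their product. The resulting sum is thus a mixed central difference of $\ell'$. It equals the oriented integral of $\ell^{(D+1)}(b+h_\circ+\sum_{l'\ne l}u_{l'})$ over $u_{l'}\in[-\zeta_{l'},\zeta_{l'}]$. Hence

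$$V_l=2^D\bigl(\ell^{(D+1)}(b)+O(\theta)\bigr)\prod_{l'\ne l}\zeta_{l'}+O(|\zeta_l|). \tag{16}$$

**Step 3: later layers barely affect earlier ones.** Let $H_t=\|h_{(t)}\|_\infty$, with $H_{L+1}=0$ and the convention $H_0^{p_0}=1$ if $p_0=0$. For $D=s+p_{t-1}$, put

$$\lambda_t=-\theta\beta^22^D\ell^{(D+1)}(b)/\mu.$$

By the choice of $\beta$, we have $c\theta\le|\lambda_t|\le C\theta$.

A coordinate $o$ of layer $t\ge1$ occurs only in links of levels $t$ and $t+1$. At level $t+1$, the product in (16) contains the factor $\zeta_0=O(H_{t+1})$, and its other factors are at most one in absolute value. So (13) and (16) give

$$h_o=\lambda_t\sum_{j',\alpha}\bigl(1+O(\theta)\bigr)\,T_t^{j'}[o,\alpha]\,z_{j'}\,\phi(h_{(t-1)})_\alpha+O\bigl(Q\theta(H_t+H_{t+1})\bigr). \tag{17}$$

The sum has at most $Q$ terms.

We claim that $H_{t+1}\le H_t$ for all $t\ge1$. This holds for $t=L$. If it holds for some $t\ge2$, then (17) gives $H_t\le CQ\theta(H_{t-1}+H_t)$. Since $Q\theta\le2Q^{-4}$, we get $H_t\le H_{t-1}$ for large $d$. The claim follows by backward induction.

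Using the claim in (17), we obtain $H_t=O(Q\theta|\rho_0|^sH_{t-1}^{p_{t-1}})$. Substituting this bound and (15) back into (17) gives, entrywise,

$$h_{(t)}=\lambda_t\rho_0^s\Bigl(T_t^j\phi(h_{(t-1)})+O\bigl(Q^2\theta H_{t-1}^{p_{t-1}}\bigr)\Bigr). \tag{18}$$

**Step 4: rescaling.** Define $\rho_t=\lambda_t\rho_0^s\rho_{t-1}^{p_{t-1}}$ for $t\ge1$. Let $\Delta_t=|h_{(t)}/\rho_t-Y_t|$. By (14) and $\sqrt k\le Q$, we have $\Delta_0=O(Q^2\theta)$.

Suppose that the chain is bounded and that $\Delta_{t-1}\le1$. Then $|h_{(t-1)}/\rho_{t-1}|\le3$, so (18) and the Lipschitz bound give

$$\Delta_t\le\Lambda\Delta_{t-1}+O(Q^3\theta).$$

By induction, $\Delta_t=O(\Lambda^tQ^3\theta)=O(d/Q^2)\le\frac14$ for all $t\le L$.

Take $\rho=\rho_L$. It is the product of $\rho_0^E$ and $1+p+\dots+p^K$ factors of the form $\lambda_t$. The number of these factors is at most $2E+K$. The lower bounds on $|\rho_0|$ and $|\lambda_t|$ now give $|\rho|\ge\gamma^Ed^{-C(E+K)}$. ∎

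### A.4 Proof of Theorem 4.1

For (a), take $p_0=\min\{r,p\}$ and $s=r-p_0$. Then the exponent in Lemma 4.3 is $E=E_K$. For (b), take $p_0=0$ and $s=r+1$, so that $E=\bar E_K$.

Fix the seed of the scheme. Draw the tables and the request as in the game, and form the dataset of Section 4.2. Player $t$ can construct the links of level $t$. The triggers, the padding and $x_F^\star$ do not depend on the tables.

The players simulate one pass in one round. Each runs the scheme on the links of its own level and announces the memory contents. Player 1 also processes the triggers and the padding.

In case (a), the players simulate the training passes in the same way, and $Z$ is the transcript of this simulation. Then $W'\le LW$ and $J=0$. In case (b), $Z$ is the stored string, and $J=W'=W$.

In both cases the announcements determine $\hat x$. The guess is $\hat Y=\beta\hat x_{(L)}/\rho$.

Since $L\le c\ln d+1$, we have $k\ge d/(C\ln d)$. We also have $s+p_0+1=r+1$ in case (a) and $s=r+1$ in case (b). The bounds on $W$ and $S$ then give

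$$\omega\le d^{-\eta/2}(\ln d)^{O(1)}\le d^{-\eta/3}.$$

Choose $c$ so small that $\Lambda^L\le d^{\eta/6}$ for large $d$. By Lemma 4.2, with probability at least $1/3$ the chain is bounded and $|\hat Y-Y_L|>\frac12$. On this event, Lemma 4.3 gives

$$\|\hat x-x_f^\star\|\ge\frac{|\rho|}{4\beta}\ge\gamma^Ed^{-C(E+K)}.$$

This holds for every seed. Averaging over the seed, we find one dataset and one request for which the same error occurs with probability at least $1/3$. ∎

### A.5 Proof of Corollaries 4.4 and 4.5

We apply Theorem 4.1 with $\eta=1-\max\{\vartheta,\vartheta'\}$. Its condition on $N$ holds because $N\ge1/\gamma$. Algorithm 1 fits both budgets whenever $E_K=d^{o(1)}$.

For fixed $K$, Theorems 3.1 and 4.1(a) place $\epsilon^\star$ within a factor $d^{O(1)}=\gamma^{-o(1)}$ of $\gamma^{E_K}$. This proves Corollary 4.4.

Now let $p\ge2$ and $\gamma\le d^{-C'}$. For large $C'$ and $d$, Algorithm 1 has expected error at most $\gamma^{3E_K/4}$. Since $rp^K\le E_K\le2rp^K$, the choice $K=\lceil\log_p(4A/3r)\rceil$ reaches accuracy $\gamma^A$ within the budgets. This number is at most $\log_p(A/r)+2$.

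Conversely, by Theorem 4.1(b), every scheme with $K\le c\ln d$ passes has worst-case expected error at least $\gamma^{3\bar E_K/2}$. Accuracy $\gamma^A$ thus requires $A\le\frac32\bar E_K\le6rp^K$, and so $K\ge\log_p(A/r)-3$. If $K>c\ln d$, the same inequality holds because $A\le d^{o(1)}$. ∎
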